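# On the Arity Hierarchy of Hypergraph Neural Networks: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the arity theorem of Luo, Mao, Tenenbaum and Kaelbling. The theorem says that hypergraph neural networks gain expressiveness with each increase in arity, and that arity $B$ is necessary and sufficient for realizing $B$-variable counting logic. The original proof passes through higher-order GNNs, the Weisfeiler–Leman test and the Cai–Fürer–Immerman theorem. We replace this chain by one induction on the layers of the network. The idea is to run the network on $B+2$ known parity graphs at once, so that the induction hypothesis is an equality of features at one and the same tuple. No external result is used.

## 1 Introduction

A hypergraph neural network of arity $B$ stores a feature for every tuple of at most $B$ nodes. On an $n$-node input, one more unit of arity costs a factor of $n$ in time and memory, so it matters what that unit buys. Luo et al. [1] answer this question for Neural Logic Machines (NLMs) [2]. Every increase in arity adds expressiveness, even on ordinary graphs, and $B$ is exactly the arity needed for counting logic with $B$ variables [1, Corollaries 3.1 and 3.2]. We take these two statements together as the main theorem of [1].

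The difficulty lies in the lower bound. In [1], NLMs are translated into higher-order GNNs (HO-GNNs), which are then compared with the Weisfeiler–Leman (WL) test [3]. The separation is imported from Cai, Fürer and Immerman (CFI) [4], who relate WL to a pebble game and construct a winning strategy. Later treatments [5, 6] streamline the strategy but keep the game.

Our proof needs none of these translations and no game. We use a known form of the CFI graphs, verify three elementary facts about them, and follow the network through one layer. The separating problem is clique detection. The complete proof is in Section 3, and Section 4 explains which parts come from earlier work.

## 2 Hypergraphs and Neural Logic Machines

A *hypergraph* $G=(V,X)$ has a finite nonempty node set $V$ and input functions $X_j$ that assign a vector to each $j$-tuple of nodes. Tuples may repeat nodes, and the empty tuple carries global information. An ordinary graph is given by the indicator $E$ of its edge relation. Equality is supplied as a binary input, so that formulas can use it. The separations hold with or without this input.

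We use the model of [1, Appendix A.2]. An NLM of *maximum arity* $B$ computes a feature vector $T_t[\mathbf v]$ at each layer $t$, for each tuple $\mathbf v=(v_1,\dots,v_j)$ with $0\le j\le B$. It starts from $T_0[\mathbf v]=X_j(\mathbf v)$, padded with zeros, and continues by

$$
\begin{aligned}
Z_t[\mathbf v]&=\Big(T_t[v_1,\dots,v_{j-1}],\ \ T_t[\mathbf v],\ \ \mathrm{Agg}\,\{\!\{T_t[\mathbf v,u]:u\in V\}\!\}\Big),\\
T_{t+1}[\mathbf v]&=\mathrm{NN}_j\Big(\big(Z_t[v_{\sigma(1)},\dots,v_{\sigma(j)}]\big)_{\sigma\in S_j}\Big).
\end{aligned}
\tag{2.1}
$$

The first entry of $Z_t$ (*expand*) is omitted when $j=0$, and the last (*reduce*) is omitted when $j=B$. Here $\mathrm{Agg}$ is a function of multisets, such as coordinatewise sum or max. Each $\mathrm{NN}_j$ is a ReLU multilayer perceptron (MLP), shared by all layers.

We call the coordinates of a feature *channels*. The output consists of designated channels of $T_D$, and graph-level outputs are read at the empty tuple. The family of these networks is $\mathrm{NLM}[D,B]$. A network has *fixed precision* if its features and aggregates lie in a finite set that does not depend on the input.

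We write $T_t^G$ for the features on input $G$. Since $\mathrm{Agg}$ sees only a multiset, (2.1) gives

$$
T_t^{H}[\tau(\mathbf v)]=T_t^{G}[\mathbf v]\qquad\text{for every isomorphism }\tau:G\to H. \tag{2.2}
$$

The analysis in [1] begins with an equivalence between NLMs and HO-GNNs. We do not use it, but Appendix A gives a short proof for readers interested in HO-GNNs.

## 3 Expressiveness and Arity

**Definition 3.1 (Expressiveness).** A model family is *more expressive* than another if it realizes every function that the other realizes, and at least one more.

Let $\mathrm{FOC}_B$ consist of the formulas in the variables $x_1,\dots,x_B$ built with $\neg$, $\wedge$ and the counting quantifiers $\exists^{\ge m}$, $m\ge1$. The atoms are equalities and Boolean input relations of arity at most $B$. Variables may be requantified.

**Theorem 3.1 (Arity hierarchy and realization bounds [1]).** *Let $B\ge1$.*

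* *(a) There is a $D^*$ such that $\mathrm{NLM}[D,B+1]$ is more expressive than $\mathrm{NLM}[D,B]$ for all $D\ge D^*$. This holds for fixed precision and for unbounded precision.*
* *(b) Every $\mathrm{FOC}_B$ formula is realized in $\mathrm{NLM}[D,B]$ for some $D$.*
* *(c) Some $\mathrm{FOC}_{B+1}$ sentence is not realized in $\mathrm{NLM}[D,B]$ for any $D$.*

*Parts (a) and (c) already hold for binary classification of simple uncolored graphs.*

The case $B=0$ of (a) and (c) is trivial. Such a network reads only $X_0$, whereas one layer of arity 1 decides $\exists x\,P(x)$.

**The graphs.** Put $k=B+1$ and $[k]=\{1,\dots,k\}$. We use the CFI graphs over a complete graph, in the form given by Roberson [7]. For $a\in\{0,1,\dots,k\}$, the nodes of $G_a$ are the pairs

$$
(i,S)\quad\text{with}\quad i\in[k],\quad S\subseteq[k]\setminus\{i\},\quad |S|\text{ odd if and only if }i=a.
$$

We call $i$ the *class* of the node. Classes are not part of the input. Two nodes $(i,S)$ and $(j,S')$ are adjacent when

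$$
i\ne j\qquad\text{and}\qquad (j\in S\iff i\in S'). \tag{3.1}
$$

For example, when $k=3$, $G_0$ is a pair of triangles and $G_1,G_2,G_3$ are hexagons. We need three facts.

**(F1)** *$G_0$ has a $k$-clique and $G_1$ has none.* The nodes $(i,\emptyset)$ form a clique in $G_0$. Any $k$-clique has one node $(i,S_i)$ in each class, and by (3.1) the sets $S_i$ are the neighborhoods of a simple graph on $[k]$. Hence $\sum_i|S_i|$ is even. In $G_1$ this sum would be odd.

**(F2)** *For $a\in[k]$, the graphs $G_0$ and $G_a$ have the same nodes and edges outside class $a$.* This holds by definition.

**(F3)** *For $a,b\in[k]$, some class-preserving isomorphism $G_b\to G_a$ fixes all nodes outside classes $a$ and $b$.* If $a=b$, take the identity. Otherwise, send $(a,S)$ to $(a,S\triangle\{b\})$ and $(b,S)$ to $(b,S\triangle\{a\})$. This switches the parities in exactly these two classes. It affects (3.1) only when $\{i,j\}=\{a,b\}$, and then it negates both sides of the equivalence.

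**The lower bound.** We compare $G_0$ with all of $G_1,\dots,G_k$ in a single induction.

**Lemma 3.2.** *Consider any NLM of maximum arity $k-1$. For every $t$, every $a\in[k]$, and every tuple $\mathbf v$ of length at most $k-1$ that avoids class $a$,*

$$T_t^{G_0}[\mathbf v]=T_t^{G_a}[\mathbf v].$$

*Proof.* We use induction on $t$. The case $t=0$ is (F2). Permutations and prefixes of a tuple avoiding class $a$ also avoid it, so the only entry of (2.1) left to check is the aggregate. It is present only when $\mathbf v$ has length at most $k-2$.

Split the aggregated multiset by class:

$$M_c(G)=\{\!\{\,T_t^G[\mathbf v,u]: u\text{ is a node of }G\text{ in class }c\,\}\!\}.$$

Given $c$, choose a class $b\ne c$ that $\mathbf v$ avoids. This is possible because $\mathbf v$ avoids at least two classes. Then

$$M_c(G_0)=M_c(G_b)=M_c(G_a).$$

The first equality is the induction hypothesis for $b$, since each $(\mathbf v,u)$ avoids class $b$. The second is (2.2) for the isomorphism in (F3), which fixes $\mathbf v$ and preserves class $c$. Taking the union over $c$ shows that $\mathrm{Agg}$ receives the same multiset in $G_0$ and in $G_a$. ∎

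**The upper bound.** Following Barceló et al. [8], we use one channel for each step in the construction of a formula.

**Lemma 3.3.** *For every $\mathrm{FOC}_B$ formula $\varphi$, some fixed-precision NLM of maximum arity $B$ realizes $\varphi$ at all sufficiently large depths.*

*Proof.* Use sum aggregation. Call a predicate of arity at most $B$ *available* if some NLM of maximum arity $B$ with $0/1$ features holds it in a channel from some fixed layer onward, on all inputs. Constants are available, and so are input relations, which each layer can copy. Networks can be run side by side. Each of the following operations therefore preserves availability, at the cost of one new channel that is correct one layer later:

* negation and conjunction, computed by $1-p$ and $\mathrm{ReLU}(p+q-1)$;
* permuting the arguments, or appending a dummy argument to a predicate of arity below $B$, both read directly from (2.1);
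* applying $\exists^{\ge m}$ to the last argument, computed from the aggregated sum $s$ by $\mathrm{ReLU}(s-m+1)-\mathrm{ReLU}(s-m)$.

We may assume that no atom of $\varphi$ repeats a variable. Indeed, $x=x$ is constant. An atom $R(\dots x\dots x\dots)$ omits one of the $B$ variables, say $y$, and can be replaced by $\exists y\,(y=x\wedge R(\dots x\dots y\dots))$, repeatedly if necessary.

By induction, every subformula is now available as a predicate of its free variables. At each step we align the arguments with dummies and permutations, and then apply the connective or quantifier. The arity never exceeds $B$, because there are only $B$ variables. Finally, capping each sum at the largest threshold used changes no feature and gives fixed precision. ∎

*Proof of Theorem 3.1.* Part (b) follows from Lemma 3.3. For the other parts, consider the $\mathrm{FOC}_{B+1}$ sentence

$$\kappa=\exists x_1\cdots\exists x_k\ \bigwedge_{i<j}E(x_i,x_j).$$

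By (F1), it is true in $G_0$ and false in $G_1$. By Lemma 3.2 for the empty tuple, every NLM of maximum arity $B$ has the same output on these two graphs, whatever its depth and precision. This proves (c).

By Lemma 3.3, a fixed-precision network in $\mathrm{NLM}[D,B+1]$ realizes $\kappa$ for all large $D$. Also, $\mathrm{NLM}[D,B+1]$ simulates $\mathrm{NLM}[D,B]$ in either precision regime by ignoring the top arity. This proves (a). ∎

**Scope of the argument.** Lemma 3.2 allows arbitrary functions in place of $\mathrm{NN}_j$ and $\mathrm{Agg}$, and they may differ between layers. All the graphs $G_a$ have $k2^{k-2}$ nodes, so the lower bound also covers depths that grow with the input size.

Thus $k$-clique detection requires arity exactly $k$. For $k=4$, the two 16-node graphs supply the example left open in [1, Appendix B.3]; the corresponding WL statement is due to Fürer [9]. Appendix B shows that $D^*=2B$ suffices.

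## 4 Related Work

The parity construction is due to Cai, Fürer and Immerman [4]. Complete base graphs appear in the work of Grohe and Otto [10] and Morris, Rattan and Mutzel [11], and Fürer [9] uses $K_4$ to study 4-cliques. Our graphs and the isomorphism (F3) are instances of Definition 3.1 and the proof of Lemma 3.2 in Roberson [7]. Neuen [6] determines which subgraph counts WL detects, including cliques. Observation (F2) occurs in [6], and again in recent work on fragments of bounded-variable logic [12]. Lemma 3.3 adapts the two-variable construction of Barceló et al. [8], as suggested in [1]. We claim none of these as new.

The closest lower-bound proof, and the simplest we know of, is that of Dawar and Richerby [5], as presented by Neuen [6, Lemmas 4.3 and 4.4]. It turns a robber's strategy on the base graph into a strategy for Hella's bijective pebble game [13]. Our choice of the unused class $b$ corresponds to the robber's move. On a complete base graph the robber's strategy is trivial, but that route still has three tasks:

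1. Prove that a winning strategy forces equal network outputs, directly or through WL or counting logic.
2. Maintain two pebbled tuples, the robber's position, and an isomorphism relating the tuples, which is updated by composition in each round.
3. Assemble a bijection between the node sets in each round, and check that every reply restores this invariant.

Our contribution is the formulation of Lemma 3.2, which removes these tasks. It speaks about the features themselves, so no transfer theorem is needed. It covers every position of the odd class at once, so the same tuple appears on both sides and no isomorphism is carried from one layer to the next.

The game method does give more in other directions. It handles general base graphs and yields separating graphs with $O(k)$ nodes [4, 14], whereas ours have exponential size. Theorem 3.1 makes no claim about size.

## 5 Conclusion

The arity hierarchy and the logical realization bounds of [1] follow from two short inductions, one on layers and one on formulas. The lower bound rests on one observation: whenever a network of arity $k-1$ aggregates, the tuple it holds fixed misses two of the $k$ classes, and the odd parity can be moved between them. The results of [1] on depth and on generalization are separate statements, which we have not treated.

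# Appendix

Appendix A relates NLMs to HO-GNNs. Appendix B gives an explicit depth for Theorem 3.1(a) and treats other aggregators. Section 3 depends on neither.

## A Higher-Order Graph Neural Networks

We prove the equivalence [1, Theorem 2.1] under the following conventions. Depths are arbitrary constants, and both models use the same coordinatewise aggregator. Inputs have arity at most $B+1$. Outputs have arity $B$, with dummy arguments added to outputs of lower arity.

Let $I[\mathbf v]$ list the input values on all tuples formed from entries of $\mathbf v$. Both models start from these features, padded with zeros. Lemma 3.2 is unaffected, since its base case is still (F2). A $B$-ary HO-GNN updates the feature of each $\mathbf v\in V^B$ by

$$
H_{t+1}[\mathbf v]=\mathrm{NN}'\Big(H_t[\mathbf v],\ \mathrm{Agg}_{u}\,\mathrm{NN}\big(I[\mathbf v,u],H_t[\mathbf v],H_t[\mathbf v^{1\to u}],\dots,H_t[\mathbf v^{B\to u}]\big)\Big), \tag{A.1}
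$$

where $\mathbf v^{r\to u}$ is $\mathbf v$ with its $r$-th entry replaced by $u$. We include $I[\mathbf v,u]$ so that messages can read inputs of arity $B+1$, such as edges when $B=1$.

**Proposition A.1.** *$B$-ary HO-GNNs and NLMs of maximum arity $B+1$ realize the same functions.*

*Proof.* In the spirit of Geerts and Reutter [15], consider *terms* in the variables $x_1,\dots,x_{B+1}$, built from input atoms by applying MLPs and aggregations $\mathrm{Agg}_{x_i}$. Terms are closed under permuting the variables. Hence, by (2.1) and (A.1), every feature of either model is a term. Conversely, NLMs compute every term by the channel construction of Lemma 3.3, with MLPs in place of connectives and $\mathrm{Agg}$ in place of quantifiers.

It remains to show that a HO-GNN can hold, from some layer onward, any term whose free variables lie among $x_1,\dots,x_B$. We use induction on the nesting depth of aggregations. Every term is an MLP applied to atoms and aggregation terms, so it suffices to treat an aggregation term. After renaming its bound variable, this has the form $\mathrm{Agg}_{x_{B+1}}e$.

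The body $e$ is an MLP applied to atoms and to shallower aggregation terms $f$. The atoms are listed in $I[\mathbf v,u]$. Each $f$ has some variable $x_r$ that is not free. If $r=B+1$, the induction hypothesis puts $f$ in $H[\mathbf v]$. Otherwise, apply the hypothesis to $f$ with $x_r$ and $x_{B+1}$ exchanged, and read the result in $H[\mathbf v^{r\to u}]$. One further round of (A.1) then computes $\mathrm{Agg}_{x_{B+1}}e$. ∎

## B Explicit Depth and Other Aggregators

**Depth.** Let $k=B+1$ and use max aggregation with two channels, $C$ and $Q$. At arity 2, the channel $C$ holds $E$. At each arity $3\le j\le k$, update

$$C[v_1,\dots,v_j]\leftarrow\bigwedge_{\sigma\in S_j}C[v_{\sigma(1)},\dots,v_{\sigma(j-1)}].$$

From layer $j-2$ onward, $C$ at arity $j$ indicates the $j$-cliques. Update $Q[\mathbf v]\leftarrow\max_u C[\mathbf v,u]$ at arity $k-1$, and $Q[\mathbf v]\leftarrow\max_u Q[\mathbf v,u]$ at lower arities. At the empty tuple, $Q$ equals $\kappa$ from layer $(k-2)+k=2B$ onward. So $D^*=2B$ suffices.

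**Aggregators.** Suppose that both families in Theorem 3.1(a) must use a prescribed coordinatewise aggregator. Assume that, on multisets of $n=k2^{k-2}$ bits, it returns $0$ when all bits are $0$ and a positive value otherwise. Sum, max, mean, and mean rounded to sufficiently many digits all qualify.

Let $\delta$ be the least of these positive values. Applying $s\mapsto\min(1,s/\delta)$ to the aggregate recovers the maximum on $n$-node graphs. The network above therefore still separates $G_0$ from $G_1$, and Theorem 3.1(a) holds for the prescribed aggregator.
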